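# Only Halfway: What Non-Convex Losses Can Do for Robustness in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a robust loss is the most common defense against outliers. For the mean of a $d$-dimensional Gaussian with an $\varepsilon$ fraction of contamination, convex radial losses incur error of order $\varepsilon\sqrt d$, while the optimal error is of order $\varepsilon$. We determine how much of this gap non-convex losses can close. An explicit smooth, quasi-convex loss has error $O(\min\{\varepsilon\sqrt d,\sqrt\varepsilon\,d^{1/4}\})$, and we find the sharp leading constant for monotone radial losses. Our main result is that no loss of any shape, minimized to inverse-polynomial precision, improves this rate by more than a logarithmic factor. In particular, dimension-free robustness is out of reach for location M-estimators and for maximum mean discrepancy with any bounded translation-invariant kernel. For linear regression, we show that the corresponding rate is $\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}$.

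## 1 INTRODUCTION

When training data may contain outliers, the usual remedy is to keep the model and change the loss. This is M-estimation (Huber, 1964). It includes the geometric median, the Huber and Tukey losses, density power divergences (Basu et al., 1998), and minimum maximum mean discrepancy (MMD) estimation (Chérief-Abdellatif and Alquier, 2022). In one dimension the remedy is optimal, since the median minimizes the absolute loss and has the smallest possible worst-case bias.

High dimensions are different. The mean of $\mathcal N(\mu,I_d)$ can be estimated to error $O(\varepsilon)$ under an $\varepsilon$ fraction of contamination, but the estimators that do so solve min–max problems or filter the data. Prasad et al. (2019) showed that the bias of convex radial losses grows polynomially with $d$, as does that of a natural non-convex subset search. The known guarantee for MMD also scales as $\varepsilon\sqrt d$. These results leave open whether a better *non-convex* loss, one that stops charging for points it considers outliers, can remove the dependence on the dimension.

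We show that non-convexity lowers the exponent of $d$ from $1/2$ to $1/4$, and no further. We prove four results.

1. Theorem 1 shows that a sigmoid of the standardized squared distance has bias $O(\min\{\varepsilon\sqrt d,\sqrt\varepsilon\,d^{1/4}\})$.
2. Theorem 2 identifies the leading constant. For every fixed $\varepsilon<1/2$, the optimal bias of a monotone radial loss is $(1+o(1))(8d)^{1/4}\sqrt{b(\varepsilon)}$, where $b(\varepsilon)$ is the bias of the univariate median.
3. Theorem 3, our main result, matches Theorem 1 up to logarithmic factors for *every* loss of at most quadratic growth. It assumes no convexity, symmetry, monotonicity, continuity or Fisher consistency, and it allows auxiliary parameters.
4. Theorem 4 treats linear regression with an arbitrary loss of the covariate and the residual. The optimal bias is $\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}$ up to logarithmic factors, whereas general estimators achieve $O(\varepsilon)$.

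### 1.1 Related Work

**Optimal Robust Estimation** Depth-based estimators attain bias $O(\varepsilon)$ for the Gaussian mean (Chen et al., 2018) and for regression (Gao, 2020). Polynomial-time algorithms with nearly dimension-free error began with Diakonikolas et al. (2016) and Lai et al. (2016). Error $O(\varepsilon)$ is now achievable efficiently for both problems (Diakonikolas et al., 2023). Our question is what can be achieved by minimizing an average loss.

**Limits of M-Estimation** Maronna (1976) showed that monotone affine-equivariant M-estimators have breakdown point $O(1/d)$. He and Simpson (1993) proved that locally linear estimators cannot be bias-optimal in high dimensions. Their bound concerns the limit $\varepsilon\to0$ at fixed $d$, and Theorem 1 shows that the rate $\varepsilon\sqrt d$ does not persist once $\varepsilon\gg d^{-1/2}$. In regression, Martin et al. (1989) found the bias-optimal estimators within two classes, generalized M-estimators and bounded losses of the residual. Yohai and Zamar (1993) extended the second result to residual-admissible estimators. Our regression upper bound combines these two classical constructions, and our lower bound covers all losses of the covariate and the residual.

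**Non-Convex Losses** Rocke (1996) proposed that in high dimensions a redescending loss should flatten just beyond the thin shell containing the clean data. Our loss follows this design, and we analyze it with the bounded-loss comparison of Martin et al. (1989). The scale $d^{1/4}$ is familiar from distance-based clustering (Dasgupta and Schulman, 2000). To our knowledge it had not been identified as the limit of loss minimization.

**Techniques** Our general lower bounds use two tools from complexity theory. One is the polynomial method (Nisan and Szegedy, 1994). The other is the use of hypercontractivity to limit what a short message reveals (Gavinsky et al., 2007).

## 2 PRELIMINARIES

Throughout, $0<\varepsilon<1/2$ and $\kappa:=\varepsilon/(1-\varepsilon)$. The letters $c,C$ denote positive absolute constants that may change between lines. We write $Z\sim\mathcal N(0,I_d)$, $\Phi$ for the standard normal distribution function, and $\mathrm{TV}$ for total variation distance.

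### 2.1 Loss Minimization under Contamination

A *loss* is a Borel function $\rho:\mathbb R^d\to\mathbb R$ with
$$0\le\rho(x)\le1+\|x\|^2. \tag{1}$$
Any nonnegative function of at most quadratic growth satisfies (1) after rescaling. The data follow $P=(1-\varepsilon)\mathcal N(\mu,I)+\varepsilon Q$, where $Q$ is any distribution with finite second moments. The *risk* of $\theta\in\mathbb R^d$ is
$$\mathcal R(\theta):=\mathbb E_{X\sim P}\,\rho(X-\theta).$$
For $\delta\ge0$, we call $\theta$ a *$\delta$-minimizer* if $\mathcal R(\theta)\le\inf\mathcal R+\delta$.

**Definition 1.** The *bias* $B_\delta(\rho,\varepsilon)$ is the supremum of $\|\theta-\mu\|$ over all $\mu$, all $Q$, and all $\delta$-minimizers $\theta$. It is infinite if some $P$ has no $\delta$-minimizer.

The loss may depend on $d$ and $\varepsilon$. We also consider families $\rho=(\rho_1,\dots,\rho_M)$, for which $\mathbb E_P\,\rho_j(X-\theta)$ is minimized jointly over $(\theta,j)$. The index $j$ can encode, for example, a discretized scale or shape parameter. The bias of a family is defined in the same way.

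### 2.2 The Shell Loss

Let $\sigma(z):=1/(1+e^{-z})$ and $\zeta(x):=(\|x\|^2-d)/\sqrt{2d}$, so that $\zeta(Z)$ has mean zero and variance one.

**Definition 2.** The *shell loss* with offset $a\in\mathbb R$ and width $w>0$ is
$$\rho_{a,w}(x):=\sigma\!\left(\frac{\zeta(x)-a}{w}\right).$$

This loss is smooth and quasi-convex, with values in $[0,1]$. For any loss, let $m(\theta):=\mathbb E\rho(Z-\theta)$ denote the clean risk at $\mu=0$.

**Proposition 1.** *The loss $\rho_{0,1}$ is $1$-Lipschitz, and $m(\theta)-m(0)\ge c\min\{1,\|\theta\|^2/\sqrt d\}$ for all $\theta$.*

Thus a displacement of $d^{1/4}$ already costs a constant fraction of the range of the loss, although clean points lie at distance about $\sqrt d$ from the mean.

## 3 ROBUSTNESS FOR MEAN ESTIMATION

### 3.1 Beating the Convex Rate

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $d$, $\varepsilon\le\varepsilon_0$ and $0\le\delta\le\varepsilon^2$,*
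$$B_\delta(\rho_{0,1},\varepsilon)\le C\min\{\varepsilon\sqrt d,\ \sqrt\varepsilon\,d^{1/4}\}.$$
*Moreover, suppose that $n\ge C(d+\ln(1/p))/\varepsilon^2$ points are drawn from $\mathcal N(\mu,I)$ and that an adversary replaces at most $\varepsilon n$ of them. With probability at least $1-p$, every minimizer of the empirical risk is within $C\sqrt\varepsilon\,d^{1/4}$ of $\mu$.*

The proof is in Appendix A.1. Tuning the offset and width handles every $\varepsilon<1/2$ and gives the best constant. Define
$$b(\varepsilon):=\Phi^{-1}\!\left(\frac1{2(1-\varepsilon)}\right),\qquad B^*:=(8d)^{1/4}\sqrt{b(\varepsilon)}.$$

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and let $d\to\infty$.*

*(a) If $w\to0$ and $\delta\to0$, then $B_\delta(\rho_{b(\varepsilon),w},\varepsilon)\le(1+o(1))B^*$. Indeed, every $\theta$ with $\mathcal R(\theta)\le\mathcal R(\mu)+\delta$ is within this distance of $\mu$.*

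*(b) If $\rho$ is a nondecreasing function of $\|x\|$, then $B_\delta(\rho,\varepsilon)\ge(1-o(1))B^*$ for all $\delta\ge0$. Such a loss also satisfies $B_\delta(\rho,\varepsilon)\ge c\min\{\varepsilon\sqrt d,\sqrt\varepsilon\,d^{1/4}\}$ for every $d\ge3$ and every $\varepsilon$.*

*(c) For every loss $\rho$, there are a point mass $Q$ and a $\theta$ with $\|\theta-\mu\|\ge(1-o(1))B^*$ and $\mathcal R(\theta)\le\mathcal R(\mu)$.*

*The $o(1)$ terms in (b) and (c) do not depend on $\rho$.*

The proof is in Appendix A.2. Parts (a) and (c) show that the shell loss is optimal among all losses, including the constant, for any guarantee obtained by comparing the estimate with the true mean.

### 3.2 A Lower Bound for Every Loss

Theorem 2(c) does not locate the minimizer. A distant point may beat $\mu$ and itself be beaten by a point close to $\mu$. An oscillating loss could exploit this by using a small displacement to adapt to each contamination. The next result limits the value of such adaptation.

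**Theorem 3.** *Let $\rho$ be any family of $M\ge1$ losses, let $0<\delta\le1$, and put $L:=\ln(3d/\delta)$. Then*
$$B_\delta(\rho,\varepsilon)\ge c\,\min\left\{\frac{\varepsilon\sqrt d}{\sqrt{L(L+\ln M)}},\ \ \sqrt\varepsilon\left(\frac dL\right)^{1/4}\right\}.$$
*If the losses take values in $[0,1]$, one may take $L=\ln(3/\delta)$.*

For a single loss, fixed $\varepsilon$ and $\delta=1/\mathrm{poly}(d)$, the bias is therefore $\Omega((d/\ln d)^{1/4})$. Even at precision $\delta=\exp(-d^{1/3})$ it is $\Omega(d^{1/6})$. To reach bias $O(\varepsilon)$ at inverse-polynomial precision, an auxiliary parameter must carry $\Omega(d/\ln d)$ bits.

The theorem applies directly to MMD. Let $k(x-x')$ be a kernel with $k(0)=1$. As a function of $\theta$, the squared MMD between $P$ and $\mathcal N(\theta,I)$ equals a constant plus four times the risk of $\rho(x)=(1-\mathbb Ek(x-Z))/2\in[0,1]$. Hence no choice of $k$ avoids the bound.

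The proof is in Appendix A.3. Its idea is that the loss sees $\theta$ only through $X-\theta$, so a displacement of norm $r$ conveys only $O(r^2)$ bits through the Gaussian noise. Small bias would force the loss to react quickly to outliers in a random direction, and so few bits cannot produce that reaction.

## 4 ROBUSTNESS FOR LINEAR REGRESSION

Now let clean examples satisfy $x\sim\mathcal N(0,I_d)$ and $y=\langle x,\mu\rangle+z$, with independent $z\sim\mathcal N(0,1)$. Contamination may affect both $x$ and $y$. A loss is a Borel function with $0\le\rho(x,s)\le1+\|x\|^2+s^2$, and the risk is $\mathbb E_P\,\rho(x,y-\langle x,\theta\rangle)$. This class includes redescending losses with arbitrary leverage weights. The bias is defined as in Definition 1.

**Theorem 4.** *(a) Let $\rho(x,s)=\min\{1,\sqrt d/\|x\|\}\,(1-e^{-s^2/2})$. For $\varepsilon$ below an absolute constant and $0\le\delta\le\varepsilon^2$,*
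$$B_\delta(\rho,\varepsilon)\le C\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}.$$

*(b) For every loss $\rho$ and every $0<\delta\le1$, with $L:=\ln(3d/(\varepsilon\delta))$,*
$$B_\delta(\rho,\varepsilon)\ge c\,\min\left\{\frac{\varepsilon\sqrt d}{L^{3/2}},\ \frac{\sqrt\varepsilon}{L^{3/4}}\right\}.$$
*If $\rho$ takes values in $[0,1]$, one may take $L=\ln(3/(\varepsilon\delta))$.*

The proof is in Appendix A.4. Once $d\ge1/\varepsilon$, no use of the covariates improves by more than logarithmic factors on the rate $\sqrt\varepsilon$ of a bounded loss of the residual alone.

## 5 CONCLUSION

We have determined, up to logarithmic factors, how robust loss minimization can be for Gaussian mean estimation and linear regression. In both problems non-convexity gives a polynomial improvement over $\varepsilon\sqrt d$, and a polynomial gap to the optimal error remains.

Our results have two limitations. First, Theorems 3 and 4(b) need a positive optimization tolerance, which enters only through its logarithm. For exact minimizers we prove the matching bound only for monotone radial losses. Second, our upper bounds concern global minimizers, and we do not claim that these can be found efficiently.

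## A Auxiliary Results and Proofs

We use the Poisson representation of the noncentral chi-square law. If $\|\theta\|=t$, then
$$\|Z-\theta\|^2\overset{d}{=}\|Z\|^2+W,\qquad W\ge0,\quad \mathbb EW=t^2,\quad \operatorname{Var}W=4t^2. \tag{2}$$
Here $W\sim\chi^2_{2N}$ with $N\sim\mathrm{Poisson}(t^2/2)$, and $W$ is independent of $Z$. In Appendices A.1 and A.2 we take $\mu=0$, which is no loss of generality by translation.

### A.1 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Using $\sigma'(z)\le\min\{1/4,e^{-|z|}\}$,
$$\|\nabla\rho_{0,1}(x)\|=\sigma'(\zeta(x))\sqrt{2\|x\|^2/d}\le\sigma'(\zeta(x))\sqrt{2+3|\zeta(x)|}\le1.$$

Let $V=W/\sqrt{2d}$ and $s=\|\theta\|^2/\sqrt{2d}$. By (2), $\mathbb EV=s$ and $\mathbb EV^2\le s^2+3s$. Chebyshev's inequality gives $\mathbb P(|\zeta(Z)|\le2)\ge3/4$, so
$$m(\theta)-m(0)=\mathbb E[\sigma(\zeta(Z)+V)-\sigma(\zeta(Z))]\ge\tfrac34\,\sigma'(3)\,\mathbb E\min\{1,V\}.$$
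By Cauchy–Schwarz,
$$\mathbb E\min\{1,V\}\ge\mathbb E\frac V{1+V}\ge\frac{(\mathbb EV)^2}{\mathbb E[V(1+V)]}\ge\frac s{4+s}.\qquad\square$$

*Proof of Theorem 1.* Suppose $\mathcal R(\theta)\le\mathcal R(0)+\delta$ and let $t=\|\theta\|$. Since $|\rho_{0,1}(x-\theta)-\rho_{0,1}(x)|\le\min\{1,t\}$, Proposition 1 gives
$$c\min\{1,t^2/\sqrt d\}\le2\varepsilon\min\{1,t\}+2\varepsilon^2.$$
For small $\varepsilon_0$ the right side is less than $c$. Therefore $t^2\le C\sqrt d\,(\varepsilon\min\{1,t\}+\varepsilon^2)$, which yields both bounds. The risk is continuous and this sublevel set is bounded, so minimizers exist.

For the second claim, each $\rho_{0,1}(\cdot-\theta)$ is a mixture of indicators of complements of balls. Balls have VC dimension $d+1$. So with probability $1-p$, the clean empirical risk is uniformly within $\varepsilon$ of $m$. The replacements change it by at most $\varepsilon$. Every empirical minimizer thus satisfies $m(\hat\theta)-m(0)\le4\varepsilon$, and Proposition 1 applies. $\square$

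### A.2 Proof of Theorem 2

Write $b=b(\varepsilon)$, so that $\kappa=2\Phi(b)-1$ and $(B^*)^2=2b\sqrt{2d}$. If $\|\theta\|^2=s\sqrt{2d}$ with $s$ fixed, then (2) and the central limit theorem give
$$\zeta(Z-\theta)\Rightarrow\mathcal N(s,1). \tag{3}$$

*Part (a).* By (2), $m$ is nondecreasing in $\|\theta\|$. Fix $s>2b$. At $\|\theta\|^2=s\sqrt{2d}$, (3) gives
$$m(\theta)-m(0)\to\Phi(s-b)-\Phi(-b)>\kappa.$$
Also $\mathcal R(\theta)-\mathcal R(0)\ge(1-\varepsilon)(m(\theta)-m(0)-\kappa)$. For large $d$, this exceeds $\delta$ whenever $\|\theta\|^2\ge s\sqrt{2d}$. Since $s>2b$ was arbitrary, (a) follows.

The other two parts share a lemma. For $\|u\|=R$, let $v_d(R)$ be the total variation distance between $\|Z-u\|$ and $\|Z\|$.

**Lemma 1.** *Let $d\ge3$ and $\|u\|=R>0$.*

*(i) We have $v_d(R)\le R^2/(2\sqrt d)$. If $R^2=s\sqrt{2d}$ with $s$ fixed, then $v_d(R)\to2\Phi(s/2)-1$.*

*(ii) Let $\ell>0$, and let $h$ have polynomial growth with $\Delta:=\mathbb Eh(\|Z-u\|)-\mathbb Eh(\|Z\|)>0$. Suppose that $h(a)-h(a')\le\Delta/\kappa$ whenever $0\le a'\le a\le a'+\ell$ and $a\ge\min\{\ell,\sqrt d\}$. Then*
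$$\kappa\le v_d(R)+\frac{R^2}{2\ell\sqrt{d-2}}. \tag{4}$$

*Proof.* Let $\xi$ be uniform on the unit sphere, and recall that $\mathbb Ee^{t\xi_1}\le e^{t^2/(2d)}$. The likelihood ratio of $\|Z-u\|$ with respect to $\|Z\|$ is
$$\lambda(a)=e^{-R^2/2}\,\mathbb E\cosh(aR\xi_1).$$
It is increasing in $a$, and it crosses $1$ at some $a^*\ge\sqrt d$. Its second moment is $\mathbb Ee^{R^2\xi_1}\le e^{R^4/(2d)}$. So the Kullback–Leibler divergence is at most $R^4/(2d)$, and Pinsker's inequality gives the first claim of (i). Since $\lambda$ is increasing, $v_d(R)$ is the largest gap between the two distribution functions. The second claim then follows from (3).

For (ii), take a maximal coupling $(A,A')$ of $\|Z-u\|$ and $\|Z\|$. The event $A\ne A'$ has probability $v_d(R)$, and on it $A'\le a^*\le A$. Climb from $A'$ to $A$ in steps of length $\ell$, with a possibly shorter last step. Each step satisfies the hypothesis, so
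$$\Delta=\mathbb E[h(A)-h(A')]\le\frac\Delta\kappa\left(v_d(R)+\frac{\mathbb E[A-A']}\ell\right).$$
Finally, (2) and $\mathbb E\|Z\|^{-2}=1/(d-2)$ give $\mathbb E[A-A']\le\mathbb E[W/(2\|Z\|)]\le R^2/(2\sqrt{d-2})$. $\square$

*Part (b).* Let $\rho(x)=h(\|x\|)$ have bias at most $r$. Fix $\ell>0$ and a unit vector $e_1$, and put $R=r+\ell$. For $a'\ge0$, let $Q$ be the point mass at $(a'+R)e_1$.

The infimum of the risk equals its infimum over $\|\theta\|\le r$. On that ball $m(\theta)\ge m(0)$ by (2), and the outlier is at distance at least $a'+\ell$. Comparing with $\theta=Re_1$ gives
$$(1-\varepsilon)m(0)+\varepsilon h(a'+\ell)\le(1-\varepsilon)m(Re_1)+\varepsilon h(a').$$
Thus $h(a'+\ell)-h(a')\le\Delta/\kappa$ for all $a'\ge0$. If $\Delta=0$, then $h$ is constant and the bias is infinite. So $\Delta>0$ and (4) holds.

Taking $\ell=r$ gives $\kappa\le2r^2/\sqrt d+2r/\sqrt{d-2}$, which proves the non-asymptotic bound. Now fix $\eta\in(0,1/2)$, and take $r=(1-2\eta)B^*$ and $\ell=\eta B^*$. The right side of (4) tends to $2\Phi((1-\eta)^2b)-1<\kappa$. So the bias exceeds this $r$ for all large $d$.

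*Part (c).* Let $R=(1-\eta)B^*$, which is at most $\sqrt d$ for large $d$. Suppose that $\mathcal R(\theta)>\mathcal R(0)$ for every point mass $Q$ and every $\|\theta\|=R$. Then
$$\rho(x)-\rho(x-\theta)<\frac{m(\theta)-m(0)}\kappa\qquad\text{for all }x.$$
Average this over simultaneous rotations of $x$ and $\theta$. The spherical average $h$ of $\rho$ then satisfies $h(\|x\|)-h(\|x-\theta\|)<\Delta/\kappa$. Taking $x=\theta/2$ shows that $\Delta>0$.

Every pair $(a,a')$ with $|a-a'|\le R\le a+a'$ occurs as $(\|x\|,\|x-\theta\|)$. So (4) holds with $\ell=R$. Its right side again tends to a limit below $\kappa$, a contradiction for large $d$. $\square$

### A.3 Proof of Theorem 3

The argument has three steps.

1. A minimax argument turns small bias into bounded tests between the means $u$ and $-u$. Each test is a difference of two averaged losses.
2. We evaluate these tests on data with a tunable correlation to a random $u$. The resulting function of the correlation is bounded and rises steeply from zero.
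3. Hypercontractivity shows that this function is nearly a low-degree polynomial, so Bernstein's inequality limits its slope.

**Setup.** Suppose the bias is at most $r>0$. We move half of the Gaussian noise into the loss. With $Z'\sim\mathcal N(0,I)$, define
$$\bar\rho(v;\theta,j):=\mathbb E\rho_j(v+Z'/\sqrt2-\theta),\qquad N_\mu:=\mathcal N(\mu,I/2).$$
We write $N_\mu f$ and $Qf$ for expectations of $f$. For finitely supported $Q$, the function
$$\mathcal R_{\mu,Q}(\theta,j):=(1-\varepsilon)N_\mu\bar\rho(\cdot\,;\theta,j)+\varepsilon Q\bar\rho(\cdot\,;\theta,j)$$
is the risk under the contamination $Q*\mathcal N(0,I/2)$. It is continuous in $\theta$. All of its $\delta$-minimizers lie in the compact set $\Omega_\mu:=\{(\theta,j):\|\theta-\mu\|\le r\}$.

**Lemma 2.** *Let $\|u\|>r$. There are probability measures $\pi_u$ on $\Omega_u$ and $\pi_{-u}$ on $\Omega_{-u}$ with the following property. Put*
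$$F_u(v):=\int\bar\rho(v;\cdot)\,d\pi_{-u}-\int\bar\rho(v;\cdot)\,d\pi_u,\qquad F_{-u}:=-F_u,\qquad\Delta_{\pm u}:=N_{\pm u}F_{\pm u}.$$
*Then $\Delta_{\pm u}\ge\delta$, and $-\Delta_u/\kappa\le F_u(v)\le\Delta_{-u}/\kappa$ for all $v$.*

*Proof.* Extend the risks linearly to probability measures on parameters. Say that $\pi$ on $\Omega_u$ *answers* $\pi'$ on $\Omega_{-u}$ if
$$\mathcal R_{u,Q}(\pi)\le\mathcal R_{u,Q}(\pi')-\delta \tag{5}$$
for every point mass $Q$. Define answers in the other direction by exchanging $u$ and $-u$.

We first show that every $\pi'$ has an answer. For finitely supported $Q$, the minimum of $\mathcal R_{u,Q}$ is attained on $\Omega_u$. The disjoint set $\Omega_{-u}$ contains no $\delta$-minimizer, so some $\pi$ satisfies (5) for this $Q$. By the minimax theorem, a single $\pi$ works for all $Q$ supported on any given finite set. Each constraint (5) is weakly closed, and the probability measures on $\Omega_u$ form a weakly compact set. Hence one $\pi$ works for all point masses.

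Start from any $\pi'_0$. Let $\pi_i$ answer $\pi'_{i-1}$, and let $\pi'_i$ answer $\pi_i$. By linearity, $\frac1n\sum_{i=1}^n\pi_i$ answers $\frac1n\sum_{i=0}^{n-1}\pi'_i$ and is answered by $\frac1n\sum_{i=1}^n\pi'_i$. Along a subsequence all three averages converge weakly, and the last two have the same limit. The limits $\pi_u$ and $\pi_{-u}$ therefore answer each other.

Now (5) reads $(1-\varepsilon)\Delta_u+\varepsilon F_u(v)\ge\delta$ for all $v$. This gives $F_u\ge-\Delta_u/\kappa$, and integrating against $N_u$ gives $\Delta_u\ge\delta$. The same holds for $-u$. $\square$

Let $G\sim\mathcal N(0,I_d)$, $R:=2r$ and $U:=R\,\mathrm{sign}(G)/\sqrt d$. Apply Lemma 2 to each of the finitely many pairs $\{u,-u\}$ of values of $U$. Given $G$, draw $(\Theta,J)$ from $\pi_U$, independently of all other randomness. Then $\|\Theta\|\le3r$.

**Lemma 3.** *Let $V_\tau$, for $\tau\in[-1,1]$, be random data points that are independent of $(\Theta,J)$ given $G$ and satisfy $(-G,V_\tau)\overset d=(G,V_{-\tau})$. Suppose that:*

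*(i) $A(\tau):=\mathbb E\bar\rho(V_\tau;\Theta,J)$ is within $\delta/4$ of a polynomial of degree at most $D$ on $[-1,1]$;*

*(ii) for some $\tau_0\in[0,1]$ and every $u$, the law of $V_{\tau_0}$ given $U=u$ is within $\eta$ of $N_u$ in total variation.*

*Then $\kappa\le4\eta+5D\tau_0$.*

*Proof.* Let $\Delta=\mathbb E\Delta_U\ge\delta$ and $H(\tau)=\mathbb EF_U(V_\tau)$. Lemma 2 gives $|H|\le\Delta/\kappa$. The range of $F_u$ has length at most $(\Delta_u+\Delta_{-u})/\kappa$, so (ii) gives $H(\tau_0)\ge\Delta-2\eta\Delta/\kappa$.

By the symmetry assumption, $H(\tau)=A(-\tau)-A(\tau)$. So $H$ is within $\Delta/2$ of an odd polynomial $q$ of degree at most $D$, and $|q|\le3\Delta/(2\kappa)$ on $[-1,1]$. Bernstein's inequality states that $|q'(\tau)|\le D\max_{[-1,1]}|q|/\sqrt{1-\tau^2}$. Since $q(0)=0$,
$$\frac\Delta2-\frac{2\eta\Delta}\kappa\le q(\tau_0)\le\frac{3D\Delta}{2\kappa}\arcsin\tau_0\le\frac{3\pi D\Delta}{4\kappa}\,\tau_0.$$
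Rearranging proves the claim. $\square$

For $|t|\le1$, let $Y_t:=tG+\sqrt{1-t^2}\,Z$, with $Z$ independent of $G$. The operator $T_tf(g):=\mathbb E[f(Y_t)\mid G=g]$ multiplies the degree-$k$ Hermite component $f^{=k}$ by $t^k$. Norms and inner products of functions are taken under the standard Gaussian measure $\gamma$. Hypercontractivity (Nelson, 1973) states that $\|T_{\sqrt s}f\|_2\le\|f\|_{1+s}$ for $0<s\le1$. Hence
$$\|f^{=k}\|_2\le s^{-k/2}\|f\|_{1+s}. \tag{6}$$

**Lemma 4.** *Given $\mathrm{sign}(G)=\omega$, the law of $Y_t$ is within $t^2\sqrt d$ of $\mathcal N(t\sqrt{2/\pi}\,\omega,I)$ in total variation.*

*Proof.* The coordinates are conditionally independent. The variable $G_i-\sqrt{2/\pi}\,\omega_i$ has conditional mean zero. Its density $f$ with respect to $\mathcal N(0,1)$ is at most $2e^{1/\pi}<3$. Thus $f^{=0}=1$, $f^{=1}=0$ and $\|f\|_2^2\le3$.

The centered $i$th coordinate of $Y_t$ has density $T_tf$, so its $\chi^2$ divergence from $\mathcal N(0,1)$ is at most $2t^4$. The total Kullback–Leibler divergence is then at most $2dt^4$, and Pinsker's inequality concludes. $\square$

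**Lemma 5.** *Let $f_1,\dots,f_M:\mathbb R^d\to[0,1]$ be Borel, let $\|\Theta\|\le K$, and let $D\ge1$ be an integer. The function*
$$t\mapsto\mathbb Ef_J\big((Y_t+Z')/\sqrt2-\Theta\big)$$
*is within $e^{-D}$ of a polynomial of degree at most $D$ on the interval*
$$|t|\le t_1:=e^{-2}\sqrt{\frac D{D+K^2+\ln M}}.$$

*Proof.* Given $\Theta$, the vector $Z'-\sqrt2\,\Theta$ has density $\Lambda_\Theta(\xi)=\exp(-\sqrt2\langle\Theta,\xi\rangle-\|\Theta\|^2)$ with respect to $\gamma$. Define
$$p_{\xi,j}(g):=\mathbb E[\mathbf 1\{J=j\}\Lambda_\Theta(\xi)\mid G=g],\qquad f_{\xi,j}(y):=f_j\big((y+\xi)/\sqrt2\big).$$
By conditional independence given $G$, the function of interest equals
$$\sum_j\int\langle p_{\xi,j},T_tf_{\xi,j}\rangle\,d\gamma(\xi)=\sum_{k\ge0}a_kt^k,\qquad a_k:=\sum_j\int\langle p_{\xi,j}^{=k},f_{\xi,j}^{=k}\rangle\,d\gamma(\xi).$$

Let $s=D/(D+K^2+\ln M)$ and $q=1+s$. By Jensen's inequality,
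$$\sum_jp_{\xi,j}(G)^q\le\Big(\sum_jp_{\xi,j}(G)\Big)^q\le\mathbb E[\Lambda_\Theta(\xi)^q\mid G].$$
Also $\int\Lambda_\Theta^q\,d\gamma=e^{qs\|\Theta\|^2}$. Hölder's inequality over $(\xi,j)$ therefore gives
$$\sum_j\int\|p_{\xi,j}\|_q\,d\gamma(\xi)\le M^{s/q}\Big(\sum_j\int\|p_{\xi,j}\|_q^q\,d\gamma(\xi)\Big)^{1/q}\le e^{s(\ln M+K^2)}\le e^D.$$
By (6) and $\|f_{\xi,j}\|_2\le1$, we get $|a_k|\le e^Ds^{-k/2}$. For $|t|\le t_1=e^{-2}\sqrt s$, the terms of degree above $D$ sum to at most $e^D\sum_{k>D}e^{-2k}\le e^{-D}$. $\square$

**Completing the proof.** We may assume $3r\le\sqrt d$, since otherwise the bound is immediate. The vector $(Y_t+Z')/\sqrt2$ is standard Gaussian. So by (1), the variable $\rho_J((Y_t+Z')/\sqrt2-\Theta)$ has second moment at most $Cd^2$.

Since $(\rho-S)_+\le\rho^2/S$, truncating the losses at $S:=8Cd^2/\delta$ changes the mean of this variable by at most $\delta/8$. If the losses take values in $[0,1]$, use $S=1$ instead. Let $D=\lceil\ln(8S/\delta)\rceil=O(L)$.

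Apply Lemma 5 to $f_j=\min\{\rho_j,S\}/S$ with $K=3r$, and set $V_\tau=Y_{\tau t_1}/\sqrt2$. Condition (i) of Lemma 3 then holds, because $\delta/8+Se^{-D}\le\delta/4$.

Let $t_0=\sqrt\pi R/\sqrt d$ and $\tau_0=t_0/t_1$. If $\tau_0\le1$, Lemma 4 gives condition (ii) with $\eta=t_0^2\sqrt d$. Hence
$$\varepsilon\le\kappa\le4t_0^2\sqrt d+\frac{5Dt_0}{t_1}\le C\left(r^2\sqrt{\frac Ld}+r\sqrt{\frac{L(L+\ln M)}d}\right).$$
If $\tau_0>1$, the same chain holds because $\kappa\le1$. One of the last two terms is at least $c\varepsilon$, and solving for $r$ proves the theorem. $\square$

### A.4 Proof of Theorem 4

*Part (a).* Take $\mu=0$ and $t=\|\theta\|$. Integrating out the noise, the excess clean risk equals
$$\tfrac1{\sqrt2}\,\mathbb E\Big[\min\{1,\sqrt d/\|x\|\}\big(1-e^{-\langle x,\theta\rangle^2/4}\big)\Big].$$
With probability at least $1/5$, both $\|x\|\le3\sqrt d$ and $|\langle x,\theta\rangle|\ge t$. So the excess is at least $c\min\{1,t^2\}$.

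The loss takes values in $[0,1]$ and is $\sqrt d$-Lipschitz in $\theta$. Thus $\mathcal R(\theta)\le\mathcal R(0)+\delta$ implies
$$c\min\{1,t^2\}\le2\varepsilon\min\{1,\sqrt d\,t\}+2\varepsilon^2.$$
The claim follows as in Theorem 1.

*Part (b).* Suppose the bias is at most $r$. We may assume $0<r\le1/60$. With $z'\sim\mathcal N(0,1)$, redefine
$$\bar\rho((x,y);\theta):=\mathbb E\rho\big(x,\ y-\langle x,\theta\rangle+z'/\sqrt2\big),$$
and let $N_\mu$ be the regression model with noise variance $1/2$. Then $\mathcal R_{\mu,Q}$ is again a contaminated risk, and it is continuous in $\theta$. Lemmas 2 and 3 use nothing else, so they apply with $M=1$. Define $R,U,\Theta$ as before. The next lemma takes the place of Lemma 5.

**Lemma 6.** *Let $f:\mathbb R^d\times\mathbb R\to[0,1]$ be Borel, let $\|\Theta\|\le K\le1/20$, and put $t_1:=\min\{1,1/(20K\sqrt d)\}$. For every integer $D\ge1$, the function*
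$$t\mapsto\mathbb Ef\big(Y_t,\ z'/\sqrt2-\langle Y_t,\Theta\rangle\big)$$
*is within $2e^{-D}$ of a polynomial of degree at most $2D$ on $|t|\le t_1/e$.*

*Proof.* Let $\bar f(x,s)=\mathbb Ef(x,z'/\sqrt2-s)$. Differentiating the Gaussian density gives $|\partial_s^i\bar f|\le2^{i/2}\sqrt{i!}$. By Taylor's theorem,
$$\Big|\bar f(x,s)-\sum_{i<D}f_i(x)s^i\Big|\le(2e/D)^{D/2}|s|^D,$$
where $|f_0|\le1$ and $|f_i|\le(2e/i)^{i/2}$ for $i\ge1$.

For $|t|\le t_1$, standard Gaussian moment bounds give
$$\big(\mathbb E|\langle Y_t,\Theta\rangle|^D\big)^{1/D}\le|t|K\sqrt{d+D}+K\sqrt D\le\frac{3\sqrt D}{20}.$$
So the expected remainder is at most $(18e/400)^{D/2}\le e^{-D}$.

Next define the tensor-valued functions $\phi_i(g)=\mathbb E[\Theta^{\otimes i}\mid G=g]$ and $\psi_i(x)=f_i(x)\,x^{\otimes i}$. Then
$$\mathbb E\big[f_i(Y_t)\langle Y_t,\Theta\rangle^i\big]=\langle\phi_i,T_t\psi_i\rangle.$$
This is a power series in $t$ with coefficients bounded by $\|\phi_i\|_2\|\psi_i\|_2$. For $i=0$ this bound is at most $1$. For $i\ge1$, using $\mathbb E\|Z\|^{2i}\le(d+i)^i$, it is at most
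$$\big(2eK^2(d+i)/i\big)^{i/2}\le\big(4e/(400t_1^2)\big)^{i/2}\le t_1^{-i}.$$
On $|t|\le t_1/e$, discarding all powers of $t$ above $2D$ therefore costs at most $D\sum_{k>2D}e^{-k}\le e^{-D}$. $\square$

Take $K=3r$. As in Appendix A.3, let $S=Cd^2/\delta$, or $S=1$ for losses with values in $[0,1]$. Put $D=\lceil\ln(16S/(\varepsilon\delta))\rceil=O(L)$. Draw $y\sim\mathcal N(0,1/2)$ independently, and set
$$V_\tau:=(Y_t,y),\qquad t:=\tau\cdot\frac{t_1}e\cdot\frac{y\,\mathbf 1\{|y|\le\sqrt D\}}{\sqrt D}.$$

*Condition (i).* The loss again has second moment $O(d^2)$, so truncation at $S$ costs at most $\delta/8$. Apply Lemma 6 conditionally on $y$ to $f(x,s)=\min\{\rho(x,y+s),S\}/S$, and average over $y$. This gives a polynomial in $\tau$ of degree at most $2D$, with total error at most $\delta/8+2Se^{-D}\le\delta/4$.

*Condition (ii).* Let $\tau_0=e\sqrt{2\pi D}\,R/(t_1\sqrt d)$, and suppose first that $\tau_0\le1$. At $\tau=\tau_0$ we have $t=\sqrt{2\pi}\,Ry/\sqrt d$, except on the event $|y|>\sqrt D$, which has probability at most $e^{-D}$. By Lemma 4, the law of $V_{\tau_0}$ given $U=u$ is within $e^{-D}+\pi R^2/\sqrt d$ of the law
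$$y\sim\mathcal N(0,1/2),\qquad x\mid y\sim\mathcal N(2yu,I).$$

This law and $N_u$ are centered Gaussians that differ only on the pair $(\langle x,u\rangle/R,\,y)$. Their covariances there are
$$\begin{pmatrix}1+2R^2&R\\R&1/2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&R\\R&1/2+R^2\end{pmatrix}.$$
Since $R\le1/30$, both matrices have eigenvalues in $[1/4,2]$, and they differ by $O(R^2)$. The Kullback–Leibler divergence is thus $O(R^4)$, so the total variation distance is $O(R^2)$. Hence (ii) holds with $\eta=e^{-D}+CR^2$.

Lemma 3 now gives
$$\varepsilon\le4e^{-D}+CR^2+10D\tau_0\le\frac\varepsilon2+CL^{3/2}\Big(\frac r{\sqrt d}+r^2\Big).$$
If $\tau_0>1$, the same chain holds trivially. Solving for $r$ proves (b). $\square$
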